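# Bounding Portfolio Loss Probability by Leaving One Observation Out

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the bounds of Gotoh and Takeda, which relate the loss probability of a portfolio to its empirical value-at-risk (VaR) and conditional value-at-risk (CVaR). The proof minimizes the number of large observed losses over the portfolios whose true loss probability is too high. Deleting one observation cannot decrease the loss of the minimizer at that observation. Summing this comparison over the sample does the work that earlier proofs assign to covering numbers, to symmetrization and contraction, or to a PAC-Bayesian change of measure. The only result quoted is the bounded differences inequality. The bounds hold for all portfolios simultaneously, with an explicit constant independent of the number of assets.

**Keywords:** Portfolio optimization; Loss probability; VaR; CVaR; Margin bound; Leave-one-out.

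## 1 Introduction

**Loss Probability Bounds.** A portfolio is chosen from finitely many observed returns, but its loss is decided by a return not yet observed. Gotoh and Takeda (2012) connect the two. If the empirical $\beta$-VaR or $\beta$-CVaR of a portfolio lies below a threshold, then the probability of a loss above the threshold is at most $1-\beta$ plus a term that decreases as the gap widens. The difficulty is to make this hold for all portfolios at once, without any dependence on the number of assets. Their proof obtains this by quoting a margin bound for linear classifiers.

**Existing Approaches.** Three standard routes lead to such a margin bound.

The first, on which Gotoh and Takeda rely, compares the sample with a second, independent sample and estimates a covering number (Bartlett, 1998; Schölkopf et al., 2000; see also Zhang, 2002).

The second replaces the indicator of a loss by a Lipschitz function and introduces a second sample and random signs (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002). It then removes the Lipschitz function by the contraction principle of Ledoux and Talagrand (1991), for which Meir and Zhang (2003) give a short inductive proof.

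The third perturbs the weight vector by Gaussian noise, applies a PAC-Bayesian inequality, and estimates the error caused by the noise (Langford and Shawe-Taylor, 2002; McAllester, 2003). The second and third are the simplest earlier proofs known to us.

**Recent Developments.** Recent work pursues sharper rates through longer arguments. Larsen and Schalburg (2025) obtain a tight margin bound using random discretization and contraction. Alon et al. (2026) obtain optimal uniform convergence for general real-valued classes by covering and chaining. Hanneke and Kontorovich (2026) prove a sharp bound for the hard-margin support vector machine by counting sets of deleted constraints.

**Connection between Deletion and Uniform Bounds.** Leaving out an observation is a classical way to analyze the output of a particular algorithm (Vapnik and Chervonenkis, 1974; Bousquet and Elisseeff, 2002; Raginsky and Recht, 2026). We borrow two further ideas. One is that deleting a point cannot improve an empirical minimizer at that point (see Mukherjee et al., 2006). The other is that one-sided uniform convergence can be studied by minimizing over hypotheses of high true risk (Vapnik, 1998, Chapter 3).

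The step that we have not found in the literature is inequality (9) below. It bounds the effect of a deletion by a *signed linear* term, so that the effects of all deletions add up, in expectation, to a single inner product. This gives the following:

▷ A proof of the main theorem of Gotoh and Takeda that works directly with counts of large losses. It needs no second sample, random signs, surrogate loss, contraction principle, covering number or prior distribution.

▷ Their lower bound, from the same substitution as the upper bound.

▷ An explicit constant, and no factor $\log_2(2T)$. That this factor can be removed was already known from the second route.

Section 2 states the bounds. Section 3 presents the two steps behind them and compares these with the earlier proofs, and Section 4 concludes. Appendix A contains the complete proof.

## 2 Nonparametric Bounds of the Loss Probability

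### 2.1 Empirical VaR and CVaR

Let $\mathcal R$ be a random return vector in $\mathbb R^n$, and let $R_1,\dots,R_T$ be independent copies of it. A portfolio is a vector $\pi$ with $e_n^\top\pi=1$, where $e_n=(1,\dots,1)^\top$. Its loss is $f(\pi,\mathcal R):=-\mathcal R^\top\pi$. For $\beta\in(0,1)$, its empirical VaR and CVaR are

$$
\alpha_\beta(\pi):=\min\bigl\{\alpha:\ |\{t: f(\pi,R_t)\le\alpha\}|\ge\beta T\bigr\},
$$

$$
\phi_\beta(\pi):=\min_\alpha\Bigl\{\alpha+\frac1{(1-\beta)T}\sum_{t=1}^T[f(\pi,R_t)-\alpha]^+\Bigr\},
$$

where $[u]^+:=\max\{u,0\}$. Thus $\alpha_\beta(\pi)$ is the $\lceil\beta T\rceil$-th smallest observed loss, and

$$
|\{t:f(\pi,R_t)>\alpha_\beta(\pi)\}|\le(1-\beta)T,\qquad |\{t:f(\pi,R_t)<\alpha_\beta(\pi)\}|\le\beta T. \tag{1}
$$

By the second inequality, the expression minimized in $\phi_\beta(\pi)$ is at least $\alpha+[\alpha_\beta(\pi)-\alpha]^+$. Hence $\alpha_\beta(\pi)\le\phi_\beta(\pi)$.

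### 2.2 Upper and Lower Bounds

Fix a threshold $\theta$, a radius $B_R>0$, and $\beta,\delta\in(0,1)$. The error term of Gotoh and Takeda is

$$
G(x):=\sqrt{\frac2T\Bigl(4c^2B_R^2x^2\log_2(2T)+\ln\frac2\delta\Bigr)},
$$

with an unspecified constant $c>0$. We take $c=3$. Below, $\mathbb P\{f(\pi,\mathcal R)>\theta\}$ refers to a fresh return, with $\pi$ held fixed.

**Theorem 1** *Assume that $\|\mathcal R+\theta e_n\|_2\le B_R$ almost surely. With probability at least $1-\delta$ over the sample, the following hold simultaneously for all portfolios $\pi$:*

$$
\mathbb P\{f(\pi,\mathcal R)>\theta\}\le(1-\beta)+G\Bigl(\frac{\|\pi\|_2}{\alpha_\beta(\pi)-\theta}\Bigr)\quad\text{if }\alpha_\beta(\pi)<\theta, \tag{2}
$$

$$
\mathbb P\{f(\pi,\mathcal R)>\theta\}\le(1-\beta)+G\Bigl(\frac{\|\pi\|_2}{\phi_\beta(\pi)-\theta}\Bigr)\quad\text{if }\phi_\beta(\pi)<\theta. \tag{3}
$$

**Theorem 2** *Under the same assumption and on the same event, all portfolios satisfy*

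$$
\mathbb P\{f(\pi,\mathcal R)>\theta\}\ge(1-\beta)-G\Bigl(\frac{\|\pi\|_2}{\alpha_\beta(\pi)-\theta}\Bigr)\quad\text{if }\alpha_\beta(\pi)>\theta. \tag{4}
$$

We prove both theorems with $G$ replaced by

$$
H(x):=\frac{6B_R|x|+s}{\sqrt T},\qquad s:=\sqrt{\tfrac12\ln\tfrac1\delta}. \tag{5}
$$

This is stronger, because $H(x)^2\le\frac2T(36B_R^2x^2+s^2)\le G(x)^2$.

**Remark 1** The theorems also hold with $c=1$. Appendix B checks this and comments on the printed form of $G$.

## 3 Minimization of the Number of Large Losses

### 3.1 Expected Value of the Minimum

Consider a set of vectors, each of which reaches the level $a+1$ with probability at least $p$. The following lemma limits how often a vector chosen from this set in hindsight can stay below the level $a$. No convexity of the set is required.

**Lemma 1** *Let $X,X_1,\dots,X_T$ be i.i.d. in $\mathbb R^n$ with $\mathbb EX=0$ and $\mathbb E\|X\|_2^2\le1$, and let $a\in\mathbb R$. Let $W$ be a nonempty set such that $\|w\|_2\le k$ and $\mathbb P\{w^\top X\ge a+1\}\ge p$ for all $w\in W$. Then*

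$$
N:=\min_{w\in W}|\{t:w^\top X_t\ge a\}|\qquad\text{satisfies}\qquad\mathbb EN\ge pT-k\sqrt T. \tag{6}
$$

### 3.2 From the Minimum to a Uniform Bound

We quote the bounded differences inequality (McDiarmid, 1989). If $N$ is a measurable function of $T$ independent variables, and changing any one of them changes $N$ by at most $1$, then

$$
\mathbb P\{N\le\mathbb EN-u\sqrt T\}\le e^{-2u^2}\qquad(u\ge0). \tag{7}
$$

This only places $N$ near its mean. The uniformity over $W$ and the independence of $n$ come from Lemma 1. Together they give a margin bound.

**Proposition 1** *Let $Y,Y_1,\dots,Y_T$ be i.i.d. in $\mathbb R^n$ with $\mathbb E\|Y\|_2^2\le1$. Let $q\in[0,1]$, and let $s$ be as in (5). With probability at least $1-\delta/2$, every $w\ne0$ with $|\{t:w^\top Y_t>-2\}|\le qT$ satisfies*

$$
\mathbb P\{w^\top Y\ge0\}\le q+\frac{2\lceil\|w\|_2\rceil+s}{\sqrt T}. \tag{8}
$$

Theorems 1 and 2 follow from the cases $q=1-\beta$ and $q=\beta$ by rescaling $\pi$.

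### 3.3 On the Difference from the Existing Proofs

Every route uses a concentration estimate and must allow the margin to depend on the sample. They differ in how they control infinitely many vectors at once.

Table 1: Steps Used to Obtain Uniformity

| Route | Steps |
|---|---|
| Covering | Second sample; random swaps; construction and counting of a dimension-free cover |
| Rademacher | Lipschitz surrogate; second sample; random signs; contraction, proved by induction over the observations; second moment of a vector sum |
| PAC-Bayesian | Prior and posterior; change of measure; Gaussian relative entropy; removal of the noise by tail estimates with a tuned variance |
| This paper | The pointwise inequality (9); second moment of a vector sum |

The Rademacher proof is the closest. We take from it the use of (7), the second moment computation and a union bound over scales. Its other four steps are replaced by one comparison between two minimizers. The price is a second index in the union bound, which records the rounded mean of $w^\top Y$, because Lemma 1 concerns centered vectors.

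## 4 Concluding Remarks

We have derived the VaR and CVaR bounds from the direction in which an empirical minimizer moves when one observation is deleted. Stability arguments usually show that the minimizer moves only a little, for example by strong convexity. Here it may jump anywhere in $W$. This is why the argument applies to an arbitrary set of unfavorable portfolios, and so yields a uniform bound. We do not recover the finer rate of Larsen and Schalburg (2025) for $\beta$ close to one, which goes beyond the theorems treated here.

## A Proofs of the Statements

### A.1 Proof of Lemma 1

For any sample, a sufficiently small change of $w$ preserves the strict inequalities $w^\top X_t<a$, so it cannot increase the count in (6). We may therefore replace $W$ by a countable dense subset, listed in a fixed order. The counts are integers, so their minimum is attained. Let $\hat w$ be the first minimizer, and let $\hat w_t$ be the first minimizer when observation $t$ is omitted. These vectors and $N$ are measurable, and $\hat w_t$ is independent of $X_t$.

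We claim that

$$
\mathbf 1\{\hat w_t^\top X_t\ge a+1\}\ \le\ \mathbf 1\{\hat w^\top X_t\ge a\}+(\hat w_t-\hat w)^\top X_t. \tag{9}
$$

This is clear if $\hat w_t=\hat w$. Otherwise, restoring observation $t$ reverses the ranking of the two vectors, so it must add one to the count of $\hat w_t$ and nothing to that of $\hat w$. That is, $\hat w^\top X_t<a\le\hat w_t^\top X_t$. The last term of (9) is then positive, and it exceeds $1$ when the left side equals $1$.

By independence, the left side of (9) has expectation at least $p$, and $\mathbb E[\hat w_t^\top X_t]=0$. Taking expectations and summing over $t$ gives

$$
pT\ \le\ \mathbb EN-\mathbb E\Bigl[\hat w^\top\sum_{t}X_t\Bigr]\ \le\ \mathbb EN+k\,\mathbb E\Bigl\|\sum_tX_t\Bigr\|_2\ \le\ \mathbb EN+k\sqrt T,
$$

since $\mathbb E\|\sum_tX_t\|_2^2=T\,\mathbb E\|X\|_2^2\le T$. $\square$

### A.2 Proof of Proposition 1

Put $\mu:=\mathbb EY$, $X:=Y-\mu$ and $X_t:=Y_t-\mu$, so that $\|\mu\|_2^2+\mathbb E\|X\|_2^2\le1$. Divide the nonzero vectors that violate (8) into classes $W_{jk}$ according to the integers

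$$
j=\lceil w^\top\mu\rceil,\qquad k=\lceil\|w\|_2\rceil .
$$

Here $k\ge1$ and $|j|\le k$, and the classes do not depend on the sample.

Fix a nonempty class and put $a:=-j-1$. Its members satisfy $j-1<w^\top\mu\le j$, so

$$
w^\top Y\ge0\ \Rightarrow\ w^\top X\ge a+1,\qquad\qquad w^\top X_t\ge a\ \Rightarrow\ w^\top Y_t>-2 .
$$

By the first implication, Lemma 1 applies to $W_{jk}$ with $p=q+(2k+s)/\sqrt T$ and gives $\mathbb EN\ge qT+(k+s)\sqrt T$. By the second, if some $w\in W_{jk}$ has $|\{t:w^\top Y_t>-2\}|\le qT$, then $N\le qT$.

Changing one observation changes every count, and hence $N$, by at most $1$. So (7) gives

$$
\mathbb P\{N\le qT\}\le e^{-2(k+s)^2}\le\delta e^{-2k^2}.
$$

Summing over the classes, the probability of failure is at most

$$
\delta\sum_{k\ge1}(2k+1)e^{-2k^2}\le\delta\Bigl(3e^{-2}+\sum_{k\ge2}(3e^{-4})^k\Bigr)<\frac\delta2 .\qquad\square
$$

### A.3 Proof of Theorems 1 and 2

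Apply Proposition 1 to $Y:=-(\mathcal R+\theta e_n)/B_R$, once with $q=1-\beta$ and once with $q=\beta$. With probability at least $1-\delta$, both conclusions hold and $\|Y_t\|_2\le1$ for all $t$.

Take any portfolio with $\alpha:=\alpha_\beta(\pi)\ne\theta$, and put $x:=\|\pi\|_2/(\alpha-\theta)$. Since $e_n^\top\pi=1$, the vector

$$
w:=\frac{2B_R\,\pi}{\theta-\alpha}\qquad\text{satisfies}\qquad w^\top Y=2\,\frac{f(\pi,\mathcal R)-\theta}{\theta-\alpha}.
$$

As $\alpha$ is an observed loss, $w^\top Y_t=-2$ for some $t$. Hence

$$
2B_R|x|=\|w\|_2\ge2. \tag{10}
$$

Therefore $2\lceil\|w\|_2\rceil\le3\|w\|_2=6B_R|x|$, and the right side of (8) is at most $q+H(x)$.

If $\alpha<\theta$, then $w^\top Y_t>-2$ means $f(\pi,R_t)>\alpha$. By (1), we may use (8) with $q=1-\beta$. It gives $\mathbb P\{f(\pi,\mathcal R)\ge\theta\}\le1-\beta+H(x)$, which proves (2).

If $\alpha>\theta$, then $w^\top Y_t>-2$ means $f(\pi,R_t)<\alpha$. By (1), we may use (8) with $q=\beta$. It gives $\mathbb P\{f(\pi,\mathcal R)\le\theta\}\le\beta+H(x)$, which proves (4).

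Finally, if $\phi_\beta(\pi)<\theta$, then $0<\theta-\phi_\beta(\pi)\le\theta-\alpha_\beta(\pi)$. Since $H(x)$ increases with $|x|$, (3) follows from (2). $\square$

## B On the Constant in $G$

This appendix is not needed for the proof above. We show that (2)–(4) remain true with $c=1$.

For $T\ge32$ we have $\log_2(2T)\ge6$, and the inequality $(u+v)^2\le\frac43u^2+4v^2$ gives

$$
H(x)^2\le\frac2T\Bigl(24B_R^2x^2+\ln\frac1\delta\Bigr)\le G(x)^2 .
$$

For $T<32$, note that every argument $x$ in (2)–(4) satisfies $B_R|x|\ge1$, by (10) and $\alpha_\beta\le\phi_\beta$. Thus $G(x)^2\ge8\log_2(2T)/T\ge1$, and the bounds are trivial.

Our $G$ has the form displayed in Proposition 5 of Gotoh and Takeda. In the copy we consulted, the formula in their Theorem 1 appears misprinted: it has $e$ for $c$ and $\nu$ for $\delta$, and the radical covers only $2/T$. With $\nu=\delta$, that expression is larger than our $G$ with $c=1$, because the quantity in parentheses exceeds $1$ when $B_R|x|\ge1$. So that reading follows as well.
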